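\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{Mean Square Bellman Error Remains Ill-Conditioned\\ under Sparse Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the tabular case, the condition-number of the Mean Square Bellman Error (MSBE) is known to be at least quadratic in the effective horizon $H$, up to a self-loop factor. We extend this result to sufficiently expressive linear function approximation with at most $s$ active features per state. For fixed $s$, the on-policy condition-number of every episodic problem is $\Omega((H/\rho)^{2/s})$, where $\rho$ is the larger of $1$ and the variance-to-mean ratio of the episode length. We also give an $n$-state problem on which all such features have condition-number $\Omega(\gamma^2n/(1-\gamma)^2)$ under the uniform distribution. The exponents of $H$, $n$, and $1/(1-\gamma)$ in these bounds are optimal. In the tabular case, we determine the exact minimum of the condition-number.
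\end{abstract}

\section{Introduction}
The residual gradient algorithm (Baird, 1995) estimates values by descending the gradient of MSBE. It is stable but often slow, and one reason is the conditioning of its loss. Sharifnassab and Sutton (2023, Theorem~3.1) proved that, with tabular features and the uniform state distribution, the condition-number $\C$ of MSBE satisfies
\begin{equation}\label{eq:old}
\C\ge\frac{(1-\gamma h)^2}{4}\min\Big(\frac1{(1-\gamma)^2},\,l^2\Big)
\end{equation}
for every Markov chain. Here $\gamma$ is the discount factor, $l$ the mean episode length, and $h$ the mean self-loop probability. The same theorem gives an $n$-state chain with $\C\ge\gamma^4n^2/(1-\gamma)^2$. They noted that unrestricted features can achieve $\C=1$, and left the study of common feature representations open.

State aggregation, tile coding, and multi-resolution grids share one property: only a few features are active at each state (Sutton \& Barto, 2018). In this paper, we extend both parts of the above theorem to sparse features that are sufficiently expressive. The features may be arbitrarily numerous, take arbitrary real values, and be designed with full knowledge of the environment. We show that $s$ active features can lower the exponent of the horizon from $2$ to $2/s$, and no further when the variance of the episode length is at most proportional to its mean. In the worst case under the uniform distribution, they cannot lower it at all. We also replace \eqref{eq:old} by a bound that is attained for all feasible values of its parameters.

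\section{Background}\label{sec:background}
A finite Markov Decision Process (MDP) and a policy determine a Markov chain with $n$ non-terminal states and a substochastic transition matrix $P$. We fix $\gamma\in[0,1]$ and assume that $B=I-\gamma P$ is invertible. Our results are stated for state values. For action values, apply them to the chain of state-action pairs.

Let $L$ be the length of an episode that starts from a distribution $\nu$, and let $l=\E[L]\in[1,\infty]$. We write $l_x$ for the expected length from state $x$, and call the problem episodic if all $l_x$ are finite. The \emph{effective horizon} is
\[
H=\frac1{1-\gamma+\gamma/l}.
\]
It lies between one half of $\min(1/(1-\gamma),l)$ and that minimum. The \emph{on-policy distribution} is the normalized expected number of visits in an episode. As a row vector, it satisfies
\begin{equation}\label{eq:onpolicy}
\mu=\mu P+\nu/l.
\end{equation}
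In a continuing problem, we take a stationary $\mu$ and $l=\infty$. In both cases we discard the states with $\mu(x)=0$, which are never visited.

Let $\Phi$ be a nonzero $n\times d$ feature matrix with columns $\phi_1,\dots,\phi_d$. Feature $j$ is \emph{active} at $x$ if $\phi_j(x)\ne0$, and $\Phi$ is \emph{$s$-sparse} if at most $s$ features are active at each state. The tabular case is $\Phi=I$. Given a positive state distribution $\mu$, let $\mu(f)=\sum_x\mu(x)f(x)$ and $\|f\|_\mu^2=\mu(f^2)$. For an expected reward vector $\bar r$, MSBE equals $\|B\Phi\w-\bar r\|_\mu^2$. Its Hessian is $2A$, where
\[
A=\Phi^TB^T\operatorname{diag}(\mu)B\Phi .
\]
We let $\C$ be the ratio of the largest eigenvalue of $A$ to its smallest \emph{nonzero} eigenvalue. Thus redundant features do not trivially make $\C$ infinite, and our lower bounds also hold for the usual condition-number.

Multiplying $\Phi$ by a nonzero scalar does not change $\C$. In the proofs of lower bounds for sparse features, we choose the scalar so that the smallest nonzero eigenvalue of $A$ is $1$. For $f$ in the span of the features, let $\w(f)$ be the minimum-norm solution of $\Phi\w=f$, which is linear in $f$. Since $A$ and $\Phi$ have the same kernel,
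\begin{equation}\label{eq:norm}
\|\w(f)\|_2\le\|Bf\|_\mu,\qquad \|B\phi_j\|_\mu^2=A_{jj}\le\C\quad\text{for all }j.
\end{equation}

\section{Our first result: the optimal tabular bound}
Let $h=\frac1n\sum_xP_{xx}$ and $h_{\max}=\max_xP_{xx}$.

\begin{theorem}\label{th:tab}
Let $\Phi=I$ and $n\ge2$, and define $l$ and $H$ using the uniform start distribution.
\begin{itemize}
\item[a)] If $\mu$ is uniform, every MDP and policy satisfy
\begin{equation}\label{eq:tab}
\C\ge\Big(\frac{n(1-\gamma h)H-1}{n-1}\Big)^2\ge(1-\gamma h)^2H^2 .
\end{equation}
For each feasible $(n,\gamma,h,l)$, some chain attains the first inequality.
\item[b)] For every positive $\mu$, we have $\C\ge(1-\gamma h_{\max})^2H^2$.
\item[c)] If $\mu$ is uniform and $\gamma<1$, then $\C\le(1+\gamma\sqrt n)^4/(1-\gamma)^2$.
\end{itemize}
\end{theorem}
See Appendix~\ref{app:tab} for the proof. The rightmost bound in \eqref{eq:tab} is an intermediate step in the original proof of \eqref{eq:old}, and implies it. For a two-state loop with $\gamma=0.8$, \eqref{eq:old} gives $\C\ge6.25$, whereas \eqref{eq:tab} gives the true value $81$. Part~(c) shows that the example with $\C\ge\gamma^4n^2/(1-\gamma)^2$ is asymptotically the worst, as $n\to\infty$ with $\gamma>0$ fixed. We therefore turn to non-tabular features.

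\section{Our main result: ill-conditioning under sparse features}\label{sec:main}
\begin{theorem}\label{th:main}
There is an absolute constant $c_0>0$ such that the following hold for all integers $s\ge1$.
\begin{itemize}
\item[a)] Consider any episodic problem, start distribution, and $\gamma\in[0,1]$, and let $\rho=\max(1,\Var(L)/l)$. Under the on-policy distribution, every $s$-sparse $\Phi$ of rank $n$ satisfies
\begin{equation}\label{eq:main}
\C\ge\frac{c_0}{s^{13}}\Big(\frac H\rho\Big)^{2/s}.
\end{equation}
\item[b)] For every $n\ge1300s^2$, there are an $n$-state MDP and a policy such that, under the uniform distribution and for every $\gamma<1$, every $s$-sparse $\Phi$ of rank $n$ satisfies
\[
\C\ge\frac{\gamma^2\,n}{4608\,s^3\,(1-\gamma)^2}.
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:main}. As an example, suppose that all episodes have length $l$ and $\gamma=1$. Then $\C=\Omega(l)$ with two active features and $\C=\Omega(\sqrt l)$ with four, whatever the dynamics. A bounded condition-number requires $s=\Omega(\log l/\log\log l)$. The quantity $\rho$ plays the role of the self-loop factor in \eqref{eq:old}. In a corridor traversed from one end, with self-loop probability $h$ at each state, $\rho\le1/(1-h)$.

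Some assumption on expressiveness is needed, because a single feature always gives $\C=1$. However, rank $n$ is much more than we use. In Part~(b), the span only has to contain a certain space of dimension less than $24s$. For Part~(a), we call a function $\tau$ on states a \emph{clock with dispersion} $\rho\ge1$ if
\begin{equation}\label{eq:clock}
\sum_{x,y}\mu(x)P^t(x,y)\big(\tau(y)-\tau(x)-t\big)^2\le\rho\,t\qquad\text{for all }t\ge1.
\end{equation}

\begin{proposition}\label{prop:clock}
Let $\mu$ be the on-policy distribution of an episodic or continuing problem, and let $\tau$ be a clock with dispersion $\rho$. Suppose that $\Phi$ is $s$-sparse and that its span contains $P^t(\psi\circ\tau)$ for all $t\ge0$ and $\psi:\R\to\R$. Then \eqref{eq:main} holds.
\end{proposition}
If the state records the time step, then time is a clock with $\rho=1$, even when episodes can end early. If episodes have fixed length, the span condition only asks that the features represent the functions of time. These form a space of dimension $l$, so the bound covers $d\ll n$.

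The proof follows the features along a trajectory. The \emph{age} of a feature is the number of consecutive steps for which it has been active. Features of small age cannot represent a slowly varying function with small weights. Features of large age are too few to represent all functions that vary within a time window. As a result, at most times there is an active feature whose age lies in a prescribed range, provided that the endpoints of the range have ratio about $\sqrt\C$. Only $s$ disjoint ranges can be occupied at once, which forces $H/\rho\lesssim\C^{s/2}$.

\section{The exponents are optimal}
\begin{theorem}\label{th:upper}
The following upper bounds hold.
\begin{itemize}
\item[a)] For every $s\ge1$ and $\gamma\in[1-2^{-s},1)$, there is an episodic problem with $\Var(L)\le l$ and $H\ge1/(2(1-\gamma))$, and an invertible $s$-sparse $\Phi$, such that under the on-policy distribution
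\[
\C\le240^2s^4(1-\gamma)^{-2/s}\le480^2s^4H^{2/s}.
\]
\item[b)] For every $n$-state chain and $\gamma<1$, there is an invertible diagonal $\Phi$ with $\C\le(1+\gamma)^2n/(1-\gamma)^2$ under the uniform distribution.
\end{itemize}
\end{theorem}
We prove this in Appendix~\ref{app:upper}. Part~(b) shows that rescaling the weights removes one factor of $n$ from the tabular worst case. By Theorem~\ref{th:main}(b), no fixed sparsity removes the other.

Two examples explain the remaining hypotheses of Theorem~\ref{th:main}(a). First, $\rho$ cannot be dropped. Let $P=(1-1/l)\one\one^T/n$ and let $\nu$ be uniform, so that $\Var(L)/l=l-1$. Adding the constant feature $\sqrt{(H^2-1)/n}\,\one$ to the tabular features gives $B\Phi\Phi^TB^T=I$. Thus $\C=1$ with $s=2$.

Second, the on-policy distribution cannot be replaced by the uniform one. Take $\gamma=1$ and layers $t=1,\dots,l$ of sizes $4^{l-t}$. Episodes start in the first layer, move to a uniform state of the next layer, and end after the last. In an orthonormal basis, $B=I\oplus(I-2S)$, where $S$ is the $l\times l$ shift matrix. Since $S$ preserves norms on a hyperplane, all singular values of $B$ except possibly the smallest lie in $[1,3]$. Let $z$ be a unit left singular vector for the smallest one. Adding the feature $B^{-1}z$ to the tabular features gives $\C\le10$ with $s=2$.

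\section{Related works}
Schoknecht and Merke (2003) compared the convergence rates of residual gradient and temporal difference learning. Wang and Ueda (2021) found condition-numbers quadratic in the horizon for tabular paths and cycles. The closest work is that of Sharifnassab and Sutton (2023), whose bound holds for all chains with tabular features. We reuse their episode-length test vector in Theorem~\ref{th:tab}. We are not aware of an earlier lower bound on the condition-number of MSBE in terms of the number of active features.

Multi-resolution methods for policy evaluation were developed by Ziv and Shimkin (2005) and by Maggioni and Mahadevan (2006). Our lower bounds limit what can be gained by encoding such a hierarchy in one sparse feature matrix. The features in Theorem~\ref{th:upper}(a) form a hierarchical basis in the sense of Yserentant (1986), and we follow the standard approach of bounding interpolation errors level by level. Theorem~\ref{th:upper}(b) uses column equilibration (van der Sluis, 1969).

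Charging one unit of cost to each of several geometrically growing time scales is the idea behind the chronogram method for partial sums (Fredman \& Saks, 1989); see also P\u{a}tra\c{s}cu and Demaine (2006). Those bounds trade query cost against update cost. Our argument has the same outline, but trades sparsity against conditioning, and applies to stochastic dynamics. For a deterministic corridor with $\gamma=1$, $B^{-1}$ is the prefix-sum matrix. Lin et al.\ (2026) bound its factorizations in terms of row and column norms, which is a different measure from ours.

\section{Future works and discussion}
For each fixed sparsity, we found the optimal exponents in both the universal and the worst-case lower bounds on the condition-number of MSBE. The prefactors are not tight. In particular, our constant $c_0$ is very small, so \eqref{eq:main} describes growth with the horizon and gives no useful number for small problems. It remains open whether a bounded condition-number requires $s=\Omega(\log H)$ when $\rho=1$. Other directions are features that are only approximately sparse, and features that satisfy the span condition only approximately. Finally, our results concern the loss, and do not restrict methods that correct for its curvature, such as Gauss-Newton updates.

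\section*{References}
\begin{list}{}{\setlength{\leftmargin}{0.2in}\setlength{\itemindent}{-0.2in}\setlength{\itemsep}{0pt}}
\item Alon, N., Babai, L., and Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{Journal of Algorithms}, 7(4):567--583, 1986.
\item Baird, L. Residual algorithms: Reinforcement learning with function approximation. In \emph{International Conference on Machine Learning}, pp.~30--37, 1995.
\item Fredman, M. L. and Saks, M. E. The cell probe complexity of dynamic data structures. In \emph{ACM Symposium on Theory of Computing}, pp.~345--354, 1989.
\item Lin, H., Mirrokni, V., and Woodruff, D. P. A near-optimal lower bound for prefix-matrix factorizations. \emph{arXiv:2608.08238}, 2026.
\item Maggioni, M. and Mahadevan, S. Fast direct policy evaluation using multiscale analysis of Markov diffusion processes. In \emph{International Conference on Machine Learning}, 2006.
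\item P\u{a}tra\c{s}cu, M. and Demaine, E. D. Logarithmic lower bounds in the cell-probe model. \emph{SIAM Journal on Computing}, 35(4):932--963, 2006.
\item Schoknecht, R. and Merke, A. TD(0) converges provably faster than the residual gradient algorithm. In \emph{International Conference on Machine Learning}, pp.~680--687, 2003.
\item Sharifnassab, A. and Sutton, R. S. Toward efficient gradient-based value estimation. In \emph{International Conference on Machine Learning}, 2023. arXiv:2301.13757.
\item Sutton, R. S. and Barto, A. G. \emph{Reinforcement Learning: An Introduction}. MIT Press, 2018.
\item van der Sluis, A. Condition numbers and equilibration of matrices. \emph{Numerische Mathematik}, 14:14--23, 1969.
\item Wang, Z. T. and Ueda, M. Convergent and efficient deep Q network algorithm. \emph{arXiv:2106.15419}, 2021.
\item Yserentant, H. On the multi-level splitting of finite element spaces. \emph{Numerische Mathematik}, 49:379--412, 1986.
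\item Ziv, O. and Shimkin, N. Multigrid methods for policy evaluation and reinforcement learning. In \emph{IEEE International Symposium on Intelligent Control}, 2005.
\end{list}

\appendix
\begin{center}\Large\bf Appendices\end{center}

\section{Proof of Theorem~\ref{th:tab}}\label{app:tab}
Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $B$. We first recall why $\sigma_n\le1/H$ (Sharifnassab \& Sutton, 2023). If $l<\infty$, the vector $\boldsymbol l=(l_x)$ satisfies $B\boldsymbol l=(1-\gamma)\boldsymbol l+\gamma\one$ and $\|\one\|_2\le\|\boldsymbol l\|_2/l$, so $\|B\boldsymbol l\|_2\le\|\boldsymbol l\|_2/H$. If $l=\infty$, then $P$ has eigenvalue $1$, so $\sigma_n\le1-\gamma=1/H$.

\medskip\noindent{\bf Proof of Part (a).}
The trace of a matrix is at most the sum of its singular values. Hence $n(1-\gamma h)\le(n-1)\sigma_1+\sigma_n$. Dividing by $\sigma_n$ and using $\C=(\sigma_1/\sigma_n)^2$ gives
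\[
\sqrt\C\ge\frac{n(1-\gamma h)H-1}{n-1}.
\]
Since $l_x\ge1/(1-P_{xx})$, Jensen's inequality gives $1/l\le1-h$. Therefore $(1-\gamma h)H\ge1$, and both inequalities in \eqref{eq:tab} follow.

For equality, let $P$ have diagonal entries $h$ and off-diagonal entries $p=(1-h-1/l)/(n-1)\ge0$. All its expected episode lengths equal $l$. The matrix $B$ is symmetric, with eigenvalue $1/H$ on $\one$ and eigenvalue $1/H+\gamma np$ on the orthogonal complement. Thus $\sigma_n=1/H$ and the trace inequality is an equality.

\medskip\noindent{\bf Proof of Part (b).}
Let $x$ maximize $\mu(x)$. The largest eigenvalue of $A$ is at least $A_{xx}\ge\mu(x)(1-\gamma h_{\max})^2$. Since $A\preceq\mu(x)B^TB$, the smallest is at most $\mu(x)/H^2$.

\medskip\noindent{\bf Proof of Part (c).}
A substochastic matrix has Frobenius norm at most $\sqrt n$, so $\sigma_1\le1+\gamma\sqrt n$. Moreover, $(1-\gamma)B^{-1}=(1-\gamma)I+\gamma Z$, where $Z=(1-\gamma)PB^{-1}$ is substochastic. Hence $(1-\gamma)/\sigma_n\le1+\gamma\sqrt n$. Multiplying the two bounds proves the claim.\qed

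\section{Proof of the lower bounds for sparse features}\label{app:main}
\subsection{Proof of Proposition~\ref{prop:clock}}
We treat discounting as termination. Let $Q=\gamma P$. Its spectral radius is less than $1$, because $Q$ is substochastic and $B$ is invertible. By \eqref{eq:onpolicy}, $\mu Q\le\mu$, and $H\mu B=H((1-\gamma)\mu+\gamma\nu/l)$ is a probability vector. Let $X_0,\dots,X_{\zeta-1}$ be an episode with this start distribution and transition matrix $Q$. Since $\sum_tH\mu BQ^t=H\mu$, every function $F$ satisfies
\begin{equation}\label{eq:occ}
\frac1H\,\E\sum_{t<\zeta}F(X_t)=\mu(F).
\end{equation}
In particular, $\E[\zeta]=H$. The \emph{density} of a random set $Z\subseteq\{0,\dots,\zeta-1\}$ is $\E|Z|/H$.

The \emph{age} $a_j(t)$ is the largest $a\in\{0,\dots,t+1\}$ such that $\phi_j(X_{t'})\ne0$ for all $t-a<t'\le t$. It is positive exactly when feature $j$ is active at $X_t$. We normalize $\Phi$ as in \eqref{eq:norm}, and first bound the contribution of features of small age.

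\begin{lemma}\label{lem:young}
For every integer $T\ge0$ and every $\w\in\R^d$,
\[
\frac1H\,\E\sum_{t<\zeta}\ \sum_{j:\,a_j(t)\le T}|w_j\phi_j(X_t)|\le T\sqrt{s\C}\,\|\w\|_2 .
\]
\end{lemma}
\begin{proof}
Let $U_j$ be the support of $\phi_j$, let $r_j=B\phi_j$, and let $Q_j$ be the principal submatrix of $Q$ on $U_j$. On $U_j$ we have $\phi_j=r_j+Q_j\phi_j$, and hence $\phi_j=\sum_{i\ge0}Q_j^ir_j$. By the Markov property, on the event $t<\zeta$,
\[
|\phi_j(X_t)|\le\E\Big[\sum_{t\le t'<\zeta}|r_j(X_{t'})|\,\one\{X_t,\dots,X_{t'}\in U_j\}\ \Big|\ X_0,\dots,X_t\Big].
\]
We multiply by the indicator of $a_j(t)\le T$, which is determined by $X_0,\dots,X_t$, and sum over $t$. For fixed $t'$, the times $t\le t'$ with $X_t,\dots,X_{t'}\in U_j$ have distinct positive ages. At most $T$ of them have $a_j(t)\le T$. Therefore
\[
\frac1H\,\E\sum_{t<\zeta}|\phi_j(X_t)|\,\one\{a_j(t)\le T\}
\le T\,\mu\big(|r_j|\one_{U_j}\big)\le T\sqrt{\C\,\mu(U_j)},
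\]
where the first inequality uses \eqref{eq:occ}, and the second uses Cauchy-Schwarz and \eqref{eq:norm}. Now multiply by $|w_j|$ and sum over $j$. Sparsity gives $\sum_j\mu(U_j)\le s$, so the lemma follows from Cauchy-Schwarz.
\end{proof}

Let $R=s+1$. The next lemma shows that a wide enough range of ages is usually occupied.

\begin{lemma}\label{lem:gap}
Let $T\ge0$ and $u$ be integers with $u\ge7R\rho$ and $u\ge10R^2T\sqrt{s\C}$. Let $M=300R^4u$, and assume $M\le H$. Then the set $Z$ of times at which no feature has age in $(T,M]$ has density at most $4/(5R)$.
\end{lemma}
\begin{proof}
Let $m=15R^2u$ and $J=10R^2$, so that $M=2mJ$. We cover $Z$ by three sets of small density.

\emph{Step 1: a slowly varying random function.}
Take independent uniform signs $(\varepsilon_k)_{k\in\mathbb Z}$ and a uniform $\theta\in[0,1)$, independent of each other and of the episode. Write $\E_g$ for expectation over them. Define
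\[
g(x)=\varepsilon_{\lfloor\theta+\tau(x)/m\rfloor},\qquad f=\frac1u\sum_{i=0}^{u-1}Q^ig .
\]
By assumption, $f$ is in the span of the features. Let $\w=\w(f)$. Since $Bf=(g-Q^ug)/u$, \eqref{eq:norm} gives $\|\w\|_2\le2/u$.

We have $\E_g|g(y)-g(x)|\le|\tau(y)-\tau(x)|/m$. Also, $\mu(\one-Q^i\one)\le i\,\mu(\one-Q\one)=i/H$, because $\mu Q\le\mu$. Thus, for $i<u$,
\begin{align*}
\E_g\,\mu\big(|Q^ig-g|\big)
&\le\mu(\one-Q^i\one)+\frac1m\sum_{x,y}\mu(x)Q^i(x,y)|\tau(y)-\tau(x)|\\
&\le\frac iH+\frac{i+\sqrt{\rho i}}m\le\frac{3u}m=\frac1{5R^2},
\end{align*}
where the second inequality follows from $Q\le P$, \eqref{eq:clock}, and Cauchy-Schwarz, and the third from $m\le H$ and $\rho\le u$. Averaging over $i$ gives $\E_g\,\mu(|f-g|)\le1/(5R^2)$.

For $t<\zeta$, let
\[
e_t=\E_g\Big[|g(X_t)-f(X_t)|+\sum_{j:\,a_j(t)\le T}|w_j\phi_j(X_t)|\Big],
\]
which depends only on the episode. By \eqref{eq:occ} and Lemma~\ref{lem:young},
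\[
\frac1H\,\E\sum_{t<\zeta}e_t\le\frac1{5R^2}+\frac{2T\sqrt{s\C}}u\le\frac2{5R^2}.
\]
Hence $Z_1=\{t<\zeta:e_t\ge1/R\}$ has density at most $2/(5R)$.

\emph{Step 2: times at which the clock stalls.}
Let $Z_2$ consist of the times $t$ for which some $1\le i<J$ satisfies $t+2mi<\zeta$ and $\tau(X_{t+2mi})-\tau(X_t)<m$. Such an increment differs from $2mi$ by at least $mi$. By the Markov property, \eqref{eq:occ}, \eqref{eq:clock}, and Chebyshev's inequality, the density of $Z_2$ is at most
\[
\sum_{i=1}^{J-1}\frac{2mi\rho}{(mi)^2}\le\frac{2\rho J}m=\frac{4\rho}{3u}\le\frac1{5R}.
\]

\emph{Step 3: the remaining times.}
Let $Z_3=Z\setminus(Z_1\cup Z_2)$. Fix the episode and a window $[kM,(k+1)M)$, with $k\ge0$ an integer. We claim that each residue class modulo $2m$ contains at most $s$ elements of $Z_3$ in this window.

Suppose instead that $t_1<\dots<t_R$ are such elements. Since none is in $Z_2$, the values $\tau(X_{t_i})$ differ pairwise by at least $m$. Thus $g(X_{t_1}),\dots,g(X_{t_R})$ are independent uniform signs. Let $\mathcal A$ be the set of features active at $X_{kM}$. As $|\mathcal A|<R$, there is an $\alpha\in\R^R$, depending only on the episode, such that
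\[
\max_i|\alpha_i|=1,\qquad\sum_{i=1}^R\alpha_i\phi_j(X_{t_i})=0\quad\text{for all }j\in\mathcal A .
\]
If $j\notin\mathcal A$, then $a_j(t_i)<M$, and so $a_j(t_i)\le T$ because $t_i\in Z$. It follows that
\[
1\le\E_g\Big|\sum_{i=1}^R\alpha_ig(X_{t_i})\Big|\le\sum_{i=1}^Re_{t_i}<1 .
\]
The first inequality is Jensen's inequality, conditioned on a sign whose coefficient has modulus $1$. For the second, write $g=(g-f)+\sum_jw_j\phi_j$ and note that the features in $\mathcal A$ cancel. The last holds because $t_i\notin Z_1$. This contradiction proves the claim.

Consequently $|Z_3|\le2ms\lceil\zeta/M\rceil$. Since $\E\lceil\zeta/M\rceil\le2H/M$, the density of $Z_3$ is at most $4ms/M=2s/J\le1/(5R)$. Adding the three densities proves the lemma.
\end{proof}

We now apply Lemma~\ref{lem:gap} to $R$ disjoint ranges. Let $T_0=0$ and $u_0=\lceil7R\rho\rceil$, and define
\[
T_{k+1}=300R^4u_k,\qquad u_{k+1}=\big\lceil10R^2\sqrt{s\C}\,\big\rceil\,T_{k+1}.
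\]
Suppose that $T_R\le H$. Then the lemma applies with $(T,u,M)=(T_k,u_k,T_{k+1})$ for $k=0,\dots,s$. The union of the $R$ exceptional sets has density at most $4/5$, while the whole episode has density $1$. So with positive probability there is a time at which each range $(T_k,T_{k+1}]$ contains the age of some feature. At that time $s+1$ features are active, contradicting sparsity.

Therefore $H<T_R$. Since $u_0\le8R\rho$ and $u_{k+1}\le11R^{5/2}\sqrt\C\,T_{k+1}$, we obtain
\[
H<2400R^5\rho\,\big(3300R^{13/2}\sqrt\C\big)^s .
\]
Solving for $\C$, and using $R\le2s$ and $(2400R^5)^{1/s}\le2400\cdot32$, gives \eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{th:main}}
\noindent{\bf Proof of Part (a).}
A feature matrix of rank $n$ meets the span condition of Proposition~\ref{prop:clock}. It remains to show that $\tau(x)=-l_x$ is a clock with dispersion $\max(1,\Var(L)/l)$.

Let $(S_t)$ follow $P$, and put $l_{S_t}=0$ after termination. Then
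\[
Y_t=l_{S_t}+\min(t,L)=\E[L\mid S_0,\dots,S_t]
\]
is a square-integrable martingale. Let $v(x)$ be the conditional variance of $Y_{t+1}-Y_t$ given $S_t=x$. For $S_0\sim\nu$, orthogonality of the increments gives
\[
\Var(L)\ge\sum_{t\ge0}\nu P^tv=l\,\mu(v).
\]
Now let $S_0\sim\mu$. Before termination, $\tau(S_t)-\tau(S_0)-t=Y_0-Y_t$. The left side of \eqref{eq:clock} is therefore at most
\[
\E(Y_t-Y_0)^2=\sum_{i<t}\mu P^iv\le t\,\mu(v)\le\rho\,t,
\]
where the first inequality is due to $\mu P\le\mu$. This proves Part~(a).

\medskip\noindent{\bf Proof of Part (b).}
We first define the chain, and then show that features with small support must have small norm.

Let $q$ be the power of two with $12s<q\le24s$, and let $k=q-1$. For nonzero $a\in\mathbb F_q$, define
\[
\varepsilon_a(\alpha,\beta)=(-1)^{\operatorname{Tr}(\alpha a+\beta a^3)},\qquad(\alpha,\beta)\in\mathbb F_q^2,
\]
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. For uniform $(\alpha,\beta)$, these are $k$ four-wise independent uniform signs (Alon et al., 1986). To verify this, it suffices to show that no set of one to four nonzero field elements has both zero sum and zero sum of cubes. One or two distinct nonzero elements have nonzero sum. If three or four have zero sum, their cubes sum to $(a_1+a_2)(a_2+a_3)(a_3+a_1)\ne0$.

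The chain has $2k$ absorbing states $(a,\pm1)$, each of which returns to itself with probability $1$. It also has a set $\mathcal T$ of
\[
n'=q^2\big\lfloor(n-2k)/q^2\big\rfloor\ge n-624s^2\ge n/2
\]
states, labelled by elements of $\mathbb F_q^2$, with all labels used equally often. From $x\in\mathcal T$, the chain draws $a$ uniformly and moves to $(a,\varepsilon_a(x))$. Any leftover states are absorbing. Since $\mu$ is uniform, we can rescale $\Phi$ so that \eqref{eq:norm} holds with Euclidean norms. Write $\|f\|_U$ for the Euclidean norm of the restriction of $f$ to $U$.

Call a feature \emph{narrow} if it is active on at most $n'/12$ states of $\mathcal T$, and \emph{wide} otherwise. By sparsity, there are fewer than $12s\le k$ wide features. Let $\phi$ be narrow, with support $U$ in $\mathcal T$, and let $y=\gamma P\phi$. On $\mathcal T$, the function $y$ is an affine combination of the signs $\varepsilon_a$. Expanding its fourth power gives $\E[y^4]\le3\,\E[y^2]^2$ for a uniform state of $\mathcal T$. By Cauchy-Schwarz, $\E[y^2\one_U]\le\sqrt{3/12}\,\E[y^2]$, which means $\|y\|_U\le\|y\|_{\mathcal T\setminus U}$. Since $\phi=y+B\phi$ vanishes on $\mathcal T\setminus U$,
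\begin{equation}\label{eq:narrow}
\|\phi\|_{\mathcal T}\le\|y\|_U+\|B\phi\|_U\le\|B\phi\|_{\mathcal T\setminus U}+\|B\phi\|_U\le\sqrt{2\C}.
\end{equation}

For $z\in\R^k$, define $f_z(a,\pm1)=\pm z_a$ and $f_z(x)=\frac\gamma k\sum_a\varepsilon_a(x)z_a$ for $x\in\mathcal T$, with $f_z=0$ elsewhere. Then $Bf_z$ vanishes on $\mathcal T$, and $\|Bf_z\|_2^2=2(1-\gamma)^2\|z\|_2^2$. The map $z\mapsto\w(f_z)$ is linear, and there are fewer than $k$ wide features. So for some $z\ne0$, the vector $\w=\w(f_z)$ is zero on all wide features. For this $z$,
\[
\frac{\gamma^2n'}{k^2}\|z\|_2^2=\|f_z\|_{\mathcal T}^2
\le s\sum_jw_j^2\|\phi_j\|_{\mathcal T}^2
\le2s\C\|\w\|_2^2\le4s\C(1-\gamma)^2\|z\|_2^2,
\]
where the equality uses pairwise independence, and the inequalities use, in order, Cauchy-Schwarz with sparsity, \eqref{eq:narrow}, and \eqref{eq:norm}. Substituting $n'\ge n/2$ and $k\le24s$ proves Part~(b). The only functions that the features had to represent were the $f_z$.\qed

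\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
\noindent{\bf Proof of Part (a).}
We define the chain and the features, and then bound the largest and smallest eigenvalues of $A$. Throughout this part, $\|\cdot\|$ denotes $\|\cdot\|_\mu$.

\smallskip\emph{The chain.}
Let $\epsilon=1-\gamma$, $b=\epsilon^{-1/s}\ge2$, and $N=\lceil\epsilon^{-2}\rceil$. Define probabilities $p_0,\dots,p_{s-1}$ by $\sum_{i\ge k}p_i=b^{-k}$ for $0\le k<s$. Then $b^{-k}/2\le p_k\le b^{-k}$. The states are the integer vectors with $N\ge x_0\ge\dots\ge x_{s-1}\ge0$, and episodes start at $\mathbf0$. With $x_0^+=\min(x_0+1,N)$, let
\[
G_ix=(x_0^+,\dots,x_0^+,x_{i+1},\dots,x_{s-1}).
\]
From $x$, the episode continues with probability $\kappa(x)=1-\epsilon\,\one\{x_0=N\}\ge1/2$. If it continues, it moves to $G_ix$ with probability $p_i$. Thus $x_0$ is the time, capped at $N$, and $x_k$ records the last move of level at least $k$. Every state is reachable.

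The episode length is $N$ plus a geometric variable of mean $1/\epsilon$. Hence $\Var(L)\le\epsilon^{-2}\le l$ and $H\ge1/(2\epsilon)$. Writing $G_if=f\circ G_i$, we have $Pf=\kappa\sum_ip_iG_if$. Applying \eqref{eq:onpolicy} to $f^2$ gives
\begin{equation}\label{eq:bal}
\|f\|^2=\frac{f(\mathbf0)^2}l+\sum_ip_i\|\sqrt\kappa\,G_if\|^2 .
\end{equation}
In particular, $\|Pf\|\le\|f\|$, and so $\|f\|\le b^s\|Bf\|$.

\smallskip\emph{The features.}
A \emph{level-$k$ cell} is the set of states with a given value of $(x_k,\dots,x_{s-1})$. We keep all cells of level $s-1$, and those cells of level $k<s-1$ on which $x_k>x_{k+1}$. Each kept level-$k$ cell contributes its indicator, scaled to have norm $b^k$. These features are $s$-sparse. There are exactly $n$ of them, because mapping a kept cell to $(x_k,\dots,x_k,x_{k+1},\dots,x_{s-1})$ is a bijection onto the states.

For $k<s$, define $I_kf(x)=f(x_k,\dots,x_k,x_{k+1},\dots,x_{s-1})$, and let $I_sf=0$. The function $f_k=I_kf-I_{k+1}f$ is constant on level-$k$ cells and vanishes on those not kept. Moreover, $f=\sum_{k<s}f_k$. Hence $\Phi$ is invertible, and the weights of $f$ satisfy
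\begin{equation}\label{eq:weights}
\|\w\|_2^2=\sum_{k<s}b^{-2k}\|f_k\|^2 .
\end{equation}

\smallskip\emph{The largest eigenvalue.}
Let $g$ be constant on level-$k$ cells. Then $G_ig=g$ for $i<k$, and so
\[
Bg=\big(1-\gamma\kappa(1-b^{-k})\big)g-\gamma\kappa\sum_{i\ge k}p_iG_ig .
\]
The coefficient of $g$ lies in $[0,2b^{-k}]$, since $2\epsilon\le b^{-k}$. By \eqref{eq:bal},
\[
\sum_{i\ge k}p_i\|\sqrt\kappa\,G_ig\|^2\le\big(1-(1-\epsilon)(1-b^{-k})\big)\|g\|^2\le2b^{-k}\|g\|^2 .
\]
Cauchy-Schwarz then bounds the norm of the second term of $Bg$ by $\sqrt2\,b^{-k}\|g\|$. Thus $\|Bg\|\le4b^{-k}\|g\|$. Applying this to each $f_k$ and using \eqref{eq:weights},
\begin{equation}\label{eq:top}
\|Bf\|^2\le16s\|\w\|_2^2 .
\end{equation}

\smallskip\emph{The smallest eigenvalue.}
Let $r=Bf$ and assume $\|r\|=1$. We first bound the change in $f$ under each type of move. Fix $1\le k<s$ and let $K=\kappa\sum_{i<k}p_iG_i$. By Cauchy-Schwarz and \eqref{eq:bal}, every function $v$ satisfies
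\begin{equation}\label{eq:K}
\|Kv\|^2\le(1-b^{-k})\big(\|v\|^2-p_k\|\sqrt\kappa\,G_kv\|^2\big).
\end{equation}
Hence $\|K\|\le1-b^{-k}/2$. Take $v=(I-\gamma K)^{-1}r$. Then $\|v\|\le2b^k$ and $\|v\|-\|Kv\|\le1$, so \eqref{eq:K} yields
\[
p_k\|\sqrt\kappa\,G_kv\|^2\le\|v\|^2-\|Kv\|^2\le2\|v\|\le4b^k .
\]
As $p_k\kappa\ge b^{-k}/4$, we get $\|G_kv\|\le4b^k$. Also, \eqref{eq:bal} gives $\|G_0v\|\le2\|v\|\le4b^k$. On the other hand,
\[
f-v=\sum_{t\ge0}(\gamma K)^t\Big(\gamma\kappa\sum_{i\ge k}p_iG_if\Big).
\]
The function in parentheses does not depend on $x_1,\dots,x_k$, and $K$ preserves this property. Therefore $G_k(f-v)=G_0(f-v)$, and
\begin{equation}\label{eq:jump}
\|G_kf-G_0f\|\le8b^k .
\end{equation}

Let $\bar f=\sum_ip_iG_if=Pf/\kappa$, so that $\|\bar f\|\le2/\epsilon$. Since $\bar f-f=(1-\gamma\kappa)\bar f-r$, we have $\|\bar f-f\|\le5$. By \eqref{eq:jump}, $\|G_0f-\bar f\|\le8(s-1)$. Thus $\Delta_i=G_if-f$ satisfies $\|\Delta_i\|\le8s+8b^i$, and for $1\le k<s$,
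\begin{equation}\label{eq:sums}
\sum_{i<k}p_i\|\Delta_i\|\le16s,\qquad\sum_{i<k}p_i\|\Delta_i\|^2\le256s^2b^k .
\end{equation}

Now consider the interpolation error $e=f-I_kf$. By the definitions, $e(\mathbf0)=0$, $G_ie=0$ for $i\ge k$, and $G_ie=e+\Delta_i$ for $i<k$. It follows that
\[
\|e\|^2\le\sum_{i<k}p_i\|e+\Delta_i\|^2\le(1-b^{-k})\|e\|^2+32s\|e\|+256s^2b^k,
\]
where the first inequality is due to \eqref{eq:bal} and the second to \eqref{eq:sums}. Solving this quadratic inequality gives
\[
\|f-I_kf\|\le16(1+\sqrt2)sb^k\le40sb^k .
\]
This bound also holds for $k=0$, where the error is zero, and for $k=s$, where $\|f\|\le b^s$. Hence $\|f_k\|\le60sb^{k+1}$, and \eqref{eq:weights} gives $\|\w\|_2^2\le3600s^3b^2\|Bf\|^2$. Together with \eqref{eq:top}, this shows $\C\le240^2s^4b^2$. Since $b^2=(1-\gamma)^{-2/s}\le4H^{2/s}$, Part~(a) follows.

\medskip\noindent{\bf Proof of Part (b).}
Let $c_y=\sum_x|B_{xy}|>0$ and $\Phi=\operatorname{diag}(c_y^{-1/2})$. For $f=\Phi\w$, we have $\|\w\|_2^2=\sum_yc_yf(y)^2$. Each row of $B$ has absolute sum at most $1+\gamma$, so Cauchy-Schwarz in each row gives $\|Bf\|_2^2\le(1+\gamma)\|\w\|_2^2$. Conversely,
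\[
\|\w\|_2^2\le(1+\gamma)n\|f\|_\infty^2\le\frac{(1+\gamma)n}{(1-\gamma)^2}\|Bf\|_2^2,
\]
where the first inequality uses $\sum_yc_y\le(1+\gamma)n$, and the second uses $(1-\gamma)\|f\|_\infty\le\|Bf\|_\infty\le\|Bf\|_2$. The two bounds give $\C\le(1+\gamma)^2n/(1-\gamma)^2$.\qed

\end{document}
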